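# Partial regularity and boundedness of optimal controls for elliptic problems with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed control of semilinear elliptic equations in dimension $N\in\{2,3\}$ is studied under a lower control bound and a lower mixed control-state bound. The cost integrand $\phi(\xi,y,u)$ is smooth in $(y,u)$ and uniformly convex in $u$. With no growth condition, every locally optimal control in $L^2$ of finite cost is shown to be locally bounded outside a closed null set. Any compact null set in the domain can be part of this exceptional set. If $\phi_{yy}\le c\,(1+u)^{8/N}$ for bounded $y$, then such controls are bounded and no Lavrentiev gap occurs. For every larger exponent, one example with a gap and one without a minimizer in $L^\infty$ are constructed.

**Keywords:** optimal control, mixed control-state constraints, partial regularity, Lavrentiev phenomenon, obstacle problem.

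## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded domain. We study the problem

$$\text{Minimize}\quad J(u):=\int_\Omega\phi(\xi,y(\xi),u(\xi))\,d\xi \tag{P}$$

over $u\in L^\infty(\Omega)$, where the state $y=y_u$ solves

$$Ay+d(\xi,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}$$

and the constraints are

$$u\ge0,\qquad \varepsilon u+y\ge y_c\quad\text{in }\Omega. \tag{1.2}$$

The same problem posed over $u\in L^2(\Omega)$ is called $(\mathrm P_2)$.

Griesse, Metla and Rösch (2010) proved local quadratic convergence of the SQP method for (P). Their integrand may grow arbitrarily fast in $u$, and (1.2) contains no upper bound. The direct method therefore yields at best a solution of $(\mathrm P_2)$, whereas their analysis needs a bounded one. They take boundedness as a hypothesis, observe that the usual route to it through optimality conditions requires growth conditions, and confirm it for $\phi=\psi(\xi,y)+\frac\nu2u^2$. We ask how singular an optimal control can be under their assumptions, and at which growth rate singularities begin.

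Under those assumptions, recalled as (A1)–(A4) below, the answer has three parts.

1. Every local solution of $(\mathrm P_2)$ with finite cost is locally bounded on an open set of full measure (Theorem 4.1). No growth condition is needed.
2. Such solutions are bounded on all of $\Omega$, and the infima of (P) and $(\mathrm P_2)$ agree, if $\phi_{yy}\le c\,(1+u)^{8/N}$ for bounded $y$, or if $\phi$ is convex in $(y,u)$ (Section 5).
3. Both statements are sharp. The singular set can contain any prescribed compact null subset of $\Omega$. For each exponent above $8/N$ the infima can differ, and (P) can fail to have a solution (Section 6).

The closest result on boundedness known to us is due to Casas and Wachsmuth (2023). They show that $L^2$-local solutions of unconstrained semilinear problems are bounded, without an upper limit on the dimension, but for quadratic tracking functionals. Rösch and Tröltzsch (2007) obtain further regularity under mixed constraints from the optimality system. In our setting $J$ may be infinite arbitrarily close to a solution, and no optimality system is at hand.

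The models for our results are one-dimensional. Partial regularity without growth conditions goes back to Tonelli (1915); see also Ball and Mizel (1985), Csörnyei et al. (2008), and, for control of ordinary differential equations, Clarke and Vinter (1990). Davie (1988) showed that every closed null set is the singular set of some one-dimensional problem. Our examples adapt the gap mechanism of Manià (1934); for second-order ordinary differential equations see Cheng and Mizel (1996). For multiple integrals depending on the gradient, sharp growth thresholds and large singular sets were found by Esposito, Leonetti and Mingione (2004) and Fonseca, Malý and Mingione (2004). We know of no earlier Tonelli-type theorem without growth conditions for the control of a partial differential equation, and of no earlier occurrence of the threshold $8/N$.

The difficulty is that a small change of the state can be arbitrarily expensive where the control is large, and this set might a priori be dense. Using two obstacle problems, we build a competitor which at each point either has a bounded control or agrees with the solution in both state and control.

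Section 2 fixes the setting. The competitor is constructed in Section 3, and Section 4 derives partial regularity. Section 5 treats boundedness, Section 6 contains the counterexamples, and Section 7 returns to the SQP method. Two auxiliary lemmas are proved in the Appendix.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $|E|$ and $1_E$ for the measure and the indicator function of a set, and $t^\pm=\max\{\pm t,0\}$. The open ball with center $\xi$ and radius $t$ is $B_t(\xi)$, and $B_t=B_t(0)$. The letter $c$ denotes generic positive constants. The argument $\xi$ is mostly suppressed.

## 2. Assumptions and preliminary results

We adopt the standing hypotheses of Griesse, Metla and Rösch (2010).

**Assumptions**

**(A1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain that is convex or of class $C^{1,1}$. Further, $y_c\in L^\infty(\Omega)$ and $\varepsilon>0$.

**(A2)** $A=L+a_0$, where $Ly=-\operatorname{div}(A_0\nabla y)$ and $a_0\in L^\infty(\Omega)$. The matrix $A_0$ is Lipschitz and uniformly positive definite, but need not be symmetric. The bilinear form of $A$ is coercive on $H^1_0(\Omega)$.

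**(A3)** $d$ is measurable in $\xi$ and $C^2$ in $y$, with $d_y\ge0$. The functions $d,d_y,d_{yy}$ are bounded and Lipschitz on bounded sets of $y$, uniformly in $\xi$.

**(A4)** $\phi$ is measurable in $\xi$ and $C^2$ in $(y,u)$, with $\phi_{uu}\ge m>0$. The function $\phi$ and its first and second derivatives are bounded and Lipschitz on bounded sets of $(y,u)$, uniformly in $\xi$.

By (A4), for each $M$ there is $c_M$ with

$$-c_M\le\phi(y,u)\le c_M+u\,\phi_u(y,u)\qquad\text{for }|y|\le M,\ u\in\mathbb R. \tag{2.1}$$

The space $Y:=H^2(\Omega)\cap H^1_0(\Omega)$ is compactly embedded in $C(\overline\Omega)$. We use the following standard facts (Grisvard, 1985; Tröltzsch, 2010, Chapter 4).

- The operator $A$ and its formal adjoint $A^\star$ are isomorphisms $Y\to L^2(\Omega)$ with order-preserving inverses. The same holds for $L$ on any ball in $\Omega$.
- Let $b(\xi,y)$ be a Carathéodory function that is nondecreasing in $y$ and uniformly bounded for bounded $y$. Then $Ay+b(y)=u$ has a unique solution $y\in Y$ for each $u\in L^2(\Omega)$, and bounded sets of $u$ give bounded sets in $Y$.
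- For $y_1,y_2\in Y$, the inequality $Ay_1+b(y_1)\le Ay_2+b(y_2)$ implies $y_1\le y_2$.

Moreover, let $B\subset\Omega$ be a ball of radius $t$, let $q>N/2$, and let $w\in H^1_0(B)$. By Gilbarg and Trudinger (2001, Theorem 8.16) and scaling,

$$Lw\le g\quad\Longrightarrow\quad w\le C_q\,t^{2-N/q}\|g\|_{L^q(B)}. \tag{2.2}$$

This also holds for $-\Delta$ on any ball.

With $\Psi(y):=(y_c-y)^+/\varepsilon$, the admissible set of $(\mathrm P_2)$ is

$$U:=\{u\in L^2(\Omega):u\ge\Psi(y_u)\}.$$

By (2.1), $J$ is well defined on $U$ with values in $(-\infty,\infty]$.

**Definition 2.1** A control $u\in U$ is a **local solution** of $(\mathrm P_2)$ if $J(u)<\infty$ and, for some $\delta>0$, we have $J(u)\le J(\tilde u)$ for all $\tilde u\in U$ with $\|\tilde u-u\|_2\le\delta$. The **singular set** $\Sigma(u)$ of a control $u$ consists of the points of $\Omega$ that have no neighborhood on which $u$ is essentially bounded.

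For existence statements only, we need coercivity:

**(C)** There are $c_1,c_2>0$ with $\phi(\xi,y,u)\ge c_1u^2-c_2$ for a.a. $\xi$, all $y$ and all $u\ge0$.

**Lemma 2.1** *Under (A1)–(A4) and (C), problem $(\mathrm P_2)$ has a global solution of finite cost.*

*Proof.* Let $y_0$ be the state of the zero control. The constant control $\|\Psi(y_0)\|_\infty$ is admissible by comparison. A minimizing sequence has a subsequence that converges weakly in $L^2(\Omega)$, with uniformly convergent states. The limit is admissible. It is optimal because $\phi$ is bounded below and convex in $u$, so that $J$ is lower semicontinuous along the subsequence (Ioffe, 1977). ∎

## 3. A local comparison estimate

Let $u$ be a local solution of $(\mathrm P_2)$ with radius $\delta$, and let $y=y_u$. Fix $M$ so large that

$$M\ge\|\Psi(y)\|_\infty,\qquad\|(u-M)^+\|_2\le\delta/2. \tag{3.1}$$

In Sections 3 and 4, constants may depend on the data, $u$, $\delta$ and $M$, but on nothing else.

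Put $k_0:=1+\|\phi_u(y,M+1)\|_\infty$. For $k\in[k_0,k_0+1]$ define the measurable function $\kappa_k$ by

$$\phi_u(\xi,y(\xi),\kappa_k(\xi))=k.$$

By (A4), $M+1\le\kappa_k\le c$. We set

$$e_k:=(u-\kappa_k)^+,\qquad f_k:=1_{\{e_k>0\}}+e_k^2.$$

The truncation $\hat u:=u-e_k=\min\{u,\kappa_k\}$ satisfies

$$\hat u\ge\Psi(y),\qquad\phi_u(y,\hat u)\le k,\qquad\phi(y,u)\ge\phi(y,\hat u)+ke_k+\tfrac m2e_k^2. \tag{3.2}$$

**Lemma 3.1** *There are $R_0\in(0,1]$ and $c>0$ with the following property. Let $B_R(\xi_0)\subset\Omega$, $R\le R_0$, $k\in[k_0,k_0+1]$ and $\frac12\le\rho'<\rho\le1$. Then*

$$R^{-N}\int_{B_{\rho'R}(\xi_0)}e_k^2\le\frac{c}{\rho-\rho'}\,F^{9/8},\qquad\text{where }F:=R^{-N}\int_{B_{\rho R}(\xi_0)}f_k. \tag{3.3}$$

*Proof.* Take $\xi_0=0$, write $e=e_k$ and $f=f_k$, and assume $F>0$. Put

$$\tau:=F^{1/4},\qquad\ell:=K_0F^{1/8}R,$$

where $K_0\ge1$ depends only on $A_0$ and $N$ and is fixed in Step 1. If $3\ell>(\rho-\rho')R$, then (3.3) holds with $c=3K_0$, because its left side is at most $F$.

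So let $3\ell\le(\rho-\rho')R$. In particular $F\le1$. The set $B_{\rho R}\setminus B_{\rho'R}$ contains at least $(\rho-\rho')R/(6\ell)$ disjoint concentric annuli of width $3\ell$. One of them, $T=B_{s+2\ell}\setminus B_{s-\ell}$, satisfies

$$\int_Tf\le\frac{6K_0}{\rho-\rho'}\,R^NF^{9/8}. \tag{3.4}$$

Split $e=e^{\rm in}+e^{\rm out}$ with $e^{\rm in}:=e\,1_{B_s}$.

*Step 1: Spreading the inner excess.* This step is a partial balayage; compare Gustafsson and Sakai (1994). Lemma A.1 gives $z\in H^2(B_R)\cap H^1_0(B_R)$ with

$$z\ge0,\qquad Lz=(e^{\rm in}-\tau)1_{\{z>0\}}\ge e^{\rm in}-\tau.$$

The function $h:=e^{\rm in}-Lz$ satisfies $0\le h\le\tau$, and $h=\tau$ on $\{z>0\}$. Since $Lz\le e^{\rm in}$, estimate (2.2) gives $z\le C_2R^2\tau^2$.

On $B_R\setminus\overline{B_s}$ consider the barrier $b:=\theta\tau\,((s+\ell-|\xi|)^+)^2$. As $\ell\le s\le1$, we have $|Lb|\le\tau$ for some $\theta>0$ depending only on $A_0$ and $N$. Choose $K_0$ with $\theta K_0^2\ge C_2$. Then $b=\theta K_0^2R^2\tau^2\ge z$ on $\partial B_s$, while $b=z=0$ on $\partial B_R$. On $\{z>b\}$ we have $Lz=-\tau\le Lb$. Testing with $(z-b)^+$ yields $z\le b$.

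Thus $z$ and $h$ vanish outside $B_{s+\ell}$, and we extend them by zero. Then $z\in Y$ and $\int Lz=0$. Using $e\le f$, we obtain

$$\int_\Omega h=\int_{B_s}e\le R^NF,\qquad 0\le z\le C_2R^2\tau h. \tag{3.5}$$

*Step 2: Lifting the state on the transition layer.* Let $E$ be the set of Lebesgue points of $f$ in $B_{s+\ell}\setminus B_s$ at which $e>0$. For $\xi\in E$, the mean of $f$ over $B_t(\xi)$ tends to $f(\xi)\ge1$ as $t\to0$. For $t=\ell$ it is at most $F^{1-N/8}/|B_1|<\frac12$. Hence there is a ball $B^\xi\subset T$, centered at $\xi$, on which $f$ has mean $\frac12$. By Vitali's covering lemma, the open set $O:=\bigcup_{\xi\in E}B^\xi$ satisfies

$$|O|\le2\cdot5^N\int_Tf. \tag{3.6}$$

For a constant $\Lambda>0$, Lemma A.1 gives $v\in Y$ with

$$v\ge0,\qquad Av=(\Lambda1_O-e^{\rm out})1_{\{v>0\}}\ge\Lambda1_O-e^{\rm out}.$$

We claim that, for a suitable $\Lambda$ depending only on $A$ and $N$,

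$$v>0\quad\text{on }E. \tag{3.7}$$

Let $\xi\in E$, $B^\xi=B_t(\xi)$ and $L_1:=L+\|a_0\|_\infty$. On $B^\xi$ we have $L_1v\ge Av\ge\Lambda-e$. Let $g\in H^1_0(B^\xi)$ solve $Lg=e$. Since $\int_{B^\xi}e^2\le\frac12|B^\xi|$, estimate (2.2) gives $0\le g\le2C_2t^2$. In particular $L_1g\ge e$. The paraboloid $p:=t^2-|\cdot-\xi|^2$ satisfies $L_1p\le c_A$ with a constant $c_A>0$ depending only on $A$ and $N$.

The maximum principle for $L_1$ now shows $v+g\ge\Lambda p/c_A$ on $B^\xi$. With $\Lambda:=3C_2c_A$ we get $v(\xi)\ge C_2t^2$, which proves (3.7).

From $Av\le\Lambda1_O$ we also obtain

$$\|v\|_\infty\le c,\qquad\int_\Omega v\le c\,|O|. \tag{3.8}$$

For the second bound, test with the bounded nonnegative function $(A^\star)^{-1}1$.

*Step 3: The competitor.* Put

$$\tilde y:=y+v-z,\qquad\tilde u:=A\tilde y+d(\tilde y),\qquad D:=B_{s+\ell}\cup\{v>0\}.$$

Outside $D$ we have $(\tilde y,\tilde u)=(y,u)$ a.e. By (3.7), $e^{\rm in}+e^{\rm out}1_{\{v>0\}}=e$ a.e. on $D$. Consequently, on $D$,

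$$\tilde u=\hat u+h+\zeta,\qquad\zeta:=\Lambda1_{O\cap\{v>0\}}-a_0z+d(y+v-z)-d(y).$$

Since $d$ is nondecreasing and locally Lipschitz,

$$-cz\le\zeta\le c\,(1_O+v+z).$$

In particular, $|\tilde y|+|\tilde u|\le c$ on $D$.

We have $\Psi(\tilde y)\le\Psi(y)+z/\varepsilon$. Thus (3.2) and (3.5) give

$$\tilde u-\Psi(\tilde y)\ge h-cz\ge(1-cR^2)\,h\quad\text{on }D.$$

Moreover, (3.1), (3.8) and $O\subset B_R$ imply $\|\tilde u-u\|_2\le\delta/2+cR^{N/2}$. If $R_0$ is small, then $\tilde u\in U$ and $J(u)\le J(\tilde u)$.

*Step 4: Comparison of the costs.* On $D$, the functions $y,\tilde y,\hat u,\tilde u$ are bounded by $c$. Taylor's formula and (3.2) give

$$\begin{aligned}\phi(\tilde y,\tilde u)&\le\phi(y,\hat u)+kh+ch^2+c\,(1_O+v+z)\\&\le\phi(y,u)+k(h-e)-\tfrac m2e^2+c\tau h+c\,(1_O+v).\end{aligned}$$

We integrate over $D$. By (3.5), $\int_D(h-e)\le0$. Together with $k>0$ and (3.8), this yields

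$$\frac m2\int_De^2\le c\,R^NF^{5/4}+c\,|O|.$$

Since $B_{\rho'R}\subset D$ and $F\le1$, the claim follows from (3.4) and (3.6). ∎

## 4. Partial regularity

**Theorem 4.1** *Assume (A1)–(A4), and let $u$ be a local solution of $(\mathrm P_2)$. Then $u$ is essentially bounded near every $\xi_0\in\Omega$ at which*

$$\liminf_{R\to0}\,R^{-N}\int_{B_R(\xi_0)}\big((u-M)^+\big)^2=0\quad\text{for some }M. \tag{4.1}$$

*In particular, $\Sigma(u)$ is relatively closed in $\Omega$ and has measure zero.*

*Proof.* Increasing $M$ preserves (4.1), so we may assume (3.1). We use De Giorgi's iteration. For $R\le R_0$ with $B_R(\xi_0)\subset\Omega$, put

$$k_j:=k_0+1-2^{-j},\qquad\rho_j:=\tfrac12(1+2^{-j}),\qquad F_j:=R^{-N}\int_{B_{\rho_jR}(\xi_0)}f_{k_j}.$$

Since $\phi_{uu}$ is bounded on bounded sets, $\kappa_{k_{j+1}}-\kappa_{k_j}\ge2^{-j}/c$. Hence $f_{k_{j+1}}\le c\,4^je_{k_j}^2$, and Lemma 3.1 gives

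$$F_{j+1}\le c_*\,8^jF_j^{9/8}$$

with $c_*$ independent of $R$ and $j$.

Because $\kappa_{k_0}\ge M+1$, we have $f_{k_0}\le2((u-M)^+)^2$. By (4.1) we can therefore choose $R$ with $c_*F_0^{1/8}\le8^{-8}$. Induction gives $F_j\le8^{-8j}F_0$. Letting $j\to\infty$, we find $0\le u\le\kappa_{k_0+1}\le c$ a.e. on $B_{R/2}(\xi_0)$.

The set $\Sigma(u)$ is relatively closed by definition. By Lebesgue's differentiation theorem, (4.1) holds with $M=u(\xi_0)$ for almost every $\xi_0$. ∎

## 5. Boundedness under a one-sided growth condition

Put $q:=\frac4N+\frac12$.

**Assumption**

**(G)** For each $M$ there is $c_M$ such that, for a.a. $\xi$, all $|y|\le M$ and all $u\ge0$,

$$-\phi_y\le c_M\Big[(1+u)(1+\phi_u^+)+(1+u)^q(1+\phi_u^+)^{1/2}\Big].$$

**Lemma 5.1** *Assume (A4). Then (G) holds if, for every $M$, one of the following is true on $[-M,M]\times[0,\infty)$ with a constant $c$ independent of $\xi$:*

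1. $\phi_{yy}\le c\,(1+u)^{8/N}$;
2. *$\phi+cy^2$ is convex in $(y,u)$;*
3. $-\phi_y\le c\,(1+|\phi|)$.

*Proof.* Let $|y|\le M$ and use the hypothesis for $M+1$. Put $Q:=(1+u)(1+\phi_u^+)$. By (2.1), $|\phi|\le cQ$, which settles case 3.

In case 1, Taylor's formula and (2.1) give, for $0<t\le1$,

$$-c\le\phi(y+t,u)\le cQ+t\,\phi_y(y,u)+ct^2(1+u)^{8/N}.$$

The choice $t=\min\{1,Q^{1/2}(1+u)^{-4/N}\}$ yields (G).

In case 2, evaluate the tangent plane of $\phi+cy^2$ at $(y,u)$ in the point $(y-1,0)$. With the lower bound in (2.1), this gives $-\phi_y\le c+u\phi_u$. ∎

None of the three conditions limits the growth of $\phi$ itself. All of them allow a summand $e^{u^2}$, for instance. The third is a one-sided form of the classical Tonelli–Morrey condition.

**Lemma 5.2** *Let $0\le u\in L^2(\Omega)$ and $s_k:=\min\{1+u,k\}$. Then*

$$\liminf_{k\to\infty}\,k^{-1/2}\,\|(A^\star)^{-1}s_k^q\|_\infty=0.$$

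*Proof.* We apply Lemma A.2 to $g=s_k^q$, with the function $\mu$ defined there.

Let $N=3$, so that $q=11/6$. Then $\|g\|_{12/11}\le c$. By dominated convergence,

$$\|g\|_2^2=k^{5/3}\int_\Omega s_k^2\,(s_k/k)^{5/3}=o(k^{5/3}).$$

Hölder's inequality gives $\mu(t)\le\min\{t^{1/2}\|g\|_2,\,ct^{1/12}\}$. Splitting the integral in Lemma A.2 at $t=\lambda k^{-2}$, we obtain

$$k^{-1/2}\|(A^\star)^{-1}g\|_\infty\le\lambda^{1/6}\,o(1)+c\lambda^{-1/4}.$$

Let first $k$ and then $\lambda$ tend to infinity.

Let $N=2$, so that $q=5/2$. Now $\mu(t)\le\min\{tk^{5/2},\|g\|_1\}$. Hence $\|(A^\star)^{-1}g\|_\infty\le c\,(1+\|g\|_1\log k)$ for large $k$. Put $a(k):=k^{-1/2}\int_\Omega s_k^{5/2}$. Fubini's theorem gives

$$\int_1^\infty a(k)\,\frac{dk}k\le\frac52\int_\Omega(1+u)^2<\infty.$$

Since $\int_2^\infty dk/(k\log k)$ diverges, $\liminf_{k\to\infty}a(k)\log k=0$. ∎

**Theorem 5.1** *Assume (A1)–(A4) and (G). Every unbounded $u\in U$ with $J(u)<\infty$ is the $L^2$-limit of bounded admissible controls of strictly smaller cost. Consequently:*

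1. *Every local solution of $(\mathrm P_2)$ belongs to $L^\infty(\Omega)$.*
2. $\inf(\mathrm P)=\inf(\mathrm P_2)$.
3. *If (C) holds as well, then (P) has a global solution.*

*Proof.* Statements 1–3 follow from the first assertion and Lemma 2.1.

Let $y=y_u$, let $y_0\le y$ be the state of the zero control, and put $M:=\|y_0\|_\infty+\|y\|_\infty$. For $|\eta|\le M$ define the Carathéodory function $\kappa_k(\xi,\eta)$ by $\phi_u(\xi,\eta,\kappa_k)=k$. By (A4), $\kappa_k\to\infty$ uniformly as $k\to\infty$. We consider only $k\ge1$ so large that

$$\overline\Psi:=(\|y_c\|_\infty+M)/\varepsilon\le\kappa_k\le ck.$$

*Step 1: Truncation.* Let $\mathcal K:=\{\eta\in C(\overline\Omega):y_0\le\eta\le y\}$. For $\eta\in\mathcal K$ let $S\eta\in Y$ be the solution $\tilde y$ of the monotone equation

$$A\tilde y+d(\tilde y)=\max\big\{\min\{u,\kappa_k(\eta)\},\,\Psi(\tilde y)\big\}.$$

Here $y_0$ is a subsolution and $y$ is a supersolution. Thus $S\mathcal K\subset\mathcal K$, and $S\mathcal K$ is bounded in $Y$. The map $S$ is continuous by dominated convergence, compactness and uniqueness. Schauder's theorem gives a fixed point $y_k$. Define

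$$\hat u_k:=\min\{u,\kappa_k(y_k)\},\quad u_k:=\max\{\hat u_k,\Psi(y_k)\},\quad e:=u-\hat u_k,\quad w:=y-y_k.$$

Then $u_k\in U\cap L^\infty(\Omega)$, and its state is $y_k$. We have $e\ge0$, and $e\ne0$ because $u$ is unbounded. Further, $w\ge0$ and $Aw\le u-u_k\le e$.

Where $u_k>\hat u_k$, we have $\hat u_k<u_k\le\overline\Psi$, and therefore $\hat u_k=u\ge\Psi(y)$. This shows

$$0\le u_k-\hat u_k\le w/\varepsilon,\qquad\phi(y_k,u_k)\le\phi(y_k,\hat u_k)+cw. \tag{5.1}$$

As $k\to\infty$, $e\to0$ in $L^2(\Omega)$. Hence $w\to0$ uniformly and $u_k\to u$ in $L^2(\Omega)$.

*Step 2: The cost.* For fixed $\xi$ and $|\eta|\le M$ let

$$\Phi(\eta):=\min_{0\le t\le u}\big[\phi(\eta,t)+k(u-t)\big].$$

The unique minimizer is $t(\eta)=\min\{u,\kappa_k(\eta)\}$, so $\Phi'(\eta)=\phi_y(\eta,t(\eta))$. We have $\phi_u(\eta,t(\eta))\le k$ and $1+t(\eta)\le cs_k$.

Fix $n\in\mathbb N$. Using (A4) on $\{u\le n\}$ and (G) elsewhere, we get $-\Phi'\le W_k$, where

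$$W_k:=c_n+ck\,(1+u)1_{\{u>n\}}+ck^{1/2}s_k^q$$

and $c$ is independent of $n$ and $k$. It follows that

$$\phi(y_k,\hat u_k)+ke=\Phi(y_k)\le\Phi(y)+W_kw\le\phi(y,u)+W_kw.$$

Enlarge $c_n$ to absorb the constant in (5.1), and put $\pi_k:=(A^\star)^{-1}W_k\ge0$. Since $\int W_kw=\int\pi_kAw\le\int\pi_ke$, we obtain

$$J(u_k)-J(u)\le\int_\Omega(\pi_k-k)\,e. \tag{5.2}$$

Finally,

$$\frac{\|\pi_k\|_\infty}k\le\frac{c\,c_n}k+c\,\|(1+u)1_{\{u>n\}}\|_2+ck^{-1/2}\|(A^\star)^{-1}s_k^q\|_\infty.$$

Choose $n$ so that the middle term is at most $\frac12$. By Lemma 5.2, $\|\pi_k\|_\infty<k$ along a sequence $k\to\infty$. For these $k$, (5.2) gives $J(u_k)<J(u)$. ∎

## 6. Counterexamples

Throughout this section $A=-\Delta$, $d=0$ and $y_c=-1$. By the maximum principle, $U=\{u\in L^2(\Omega):u\ge0\}$. Given $\bar u\in U$, we put $y_d:=y_{\bar u}$ and

$$\phi(\xi,y,u):=\tfrac12u^2+\omega(u)\,(y-y_d(\xi))^2. \tag{6.1}$$

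The weight $\omega\ge1$ is convex and has a locally Lipschitz second derivative. Then (A1)–(A4) and (C) hold, and $\bar J:=J(\bar u)=\frac12\|\bar u\|_2^2$ does not depend on $\omega$.

The set $V:=\{u\in U:J(u)\le\bar J+1\}$ contains all global solutions of $(\mathrm P_2)$. For $u\in V$, the function $w:=y_u-y_d$ satisfies

$$\Delta w=\bar u-u,\qquad\|w\|_{H^2(\Omega)}\le c,\qquad\int_\Omega\omega(u)\,w^2\le\bar J+1, \tag{6.2}$$

with $c$ independent of $\omega$. The compact embedding of $Y$ in $C(\overline\Omega)$ therefore gives

$$\sup_{u\in V}\|y_u-y_d\|_\infty\to0\quad\text{as }\inf\omega\to\infty. \tag{6.3}$$

The next lemma passes the smallness of $w$ from one scale to the next.

**Lemma 6.1** *There is $\eta=\eta(N)\in(0,\frac14]$ such that for all $\Gamma>0$ and $\gamma\in(0,\frac1{25}]$ there exists $K=K(\Gamma,\gamma)>0$ with the following property. Let $w\in H^2(B_4)$, $0\le f\in L^2(B_4)$ and $s>0$ satisfy*

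$$|w|\le\eta,\qquad\|(\Delta w)^+\|_{L^{7/4}(B_4)}\le\Gamma,\qquad\Delta w\ge1-f\ \text{ on }\{|w|>s\},$$

$$\|f\|_{L^2(B_4)}\le s,\qquad\log(1/s)\ge K\big(1+\|\Delta w\|_{L^2(B_4)}\big).$$

*Then $|w|\le\gamma$ on $B_1$, and $\Delta w<\frac12$ on a subset of $B_1$ of positive measure.*

*Proof.* Constants in this proof depend only on $N$. Let $\chi:=(1-|\xi|^2/9)^+$. Since $\Delta(\chi^2)>0$ in $B_3$ near $\partial B_3$, there is $c_0$ with $-\Delta(\chi^2)\le c_0\chi^2$ in $B_3$. Put $\eta:=\min\{\frac1{2N},\frac1{4c_0}\}$. Note that $s\le e^{-K}$.

*Step 1: Upper bound.* Let $z\in H^1_0(B_4)$ solve $-\Delta z=f$, so that $0\le z\le cs$. For $\xi_0\in B_3$ put

$$b:=s+z+\frac{|\xi-\xi_0|^2}{2N}.$$

Then $b\ge w$ on $\partial B_1(\xi_0)$, and $\Delta w\ge1-f=\Delta b$ on $\{w>b\}$. Testing with $(w-b)^+$ gives $w\le b$ on $B_1(\xi_0)$. Hence $w\le c_1s$ on $B_3$.

*Step 2: A logarithmic estimate.* Put $v:=(c_1+1)s-w$ and $\sigma:=(c_1+2)s$. For large $K$ we have $\sigma\le\min\{\eta,\sqrt s\}$. Then $s\le v\le2\eta$ on $B_3$, and $-\Delta v\ge1-f$ on $\{v>\sigma\}$.

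We use an integration by parts as in Lions and Villani (1995), which is legitimate because $\nabla v\in L^6$:

$$I:=\int_{B_3}\chi^4\frac{|\nabla v|^4}{v^2}=\int_{B_3}\frac1v\operatorname{div}\big(\chi^4|\nabla v|^2\nabla v\big)\le c\,I^{1/2}\|v\|_{H^2(B_3)}.$$

With the interior $H^2$-estimate, this gives

$$\int_{B_3}\chi^2\frac{|\nabla v|^2}v\le c\,I^{1/2}\le c\,\big(1+\|\Delta w\|_{L^2(B_4)}\big). \tag{6.4}$$

Let $G:=\log^+(v/\sigma)$ and $\Theta:=\int_0^v\log^+(t/\sigma)\,dt$. Then $0\le\Theta\le2\eta G$. Testing with $\chi^2G$, we find

$$\int_{B_3}\chi^2G\,(1-f)\le-\int_{B_3}\chi^2G\,\Delta v\le\int_{B_3}\chi^2\frac{|\nabla v|^2}v-\int_{B_3}\Theta\,\Delta(\chi^2).$$

By the choice of $\eta$, $-\int\Theta\,\Delta(\chi^2)\le\frac12\int\chi^2G$. Also $\int\chi^2Gf\le cs\log(1/s)\le c$. Hence (6.4) yields

$$\int_{B_2}G\le c\,\big(1+\|\Delta w\|_{L^2(B_4)}\big)\le\frac cK\log\frac1s.$$

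On $\{v>\sqrt\sigma\}$ we have $G\ge\frac14\log(1/s)$. This set thus meets $B_2$ in measure at most $c/K$. As $\sqrt\sigma\le e^{-K/4}$, we conclude that $\int_{B_2}v\le c/K$.

*Step 3: Lower bound.* Let $\xi_0\in B_1$ and $t\le1$. Subtracting from $v$ the Dirichlet potential of $(\Delta w)^+$ on $B_t(\xi_0)$ leaves a subharmonic function. The mean value inequality and (2.2) give

$$-w(\xi_0)\le v(\xi_0)\le\frac c{Kt^N}+c\,\Gamma\,t^{2-4N/7}.$$

Choose first $t$ small and then $K$ large. Together with Step 1, this proves $|w|\le\gamma$ on $B_1$.

If $\Delta w\ge\frac12$ a.e. on $B_1$, then $w-|\xi|^2/(4N)$ would be subharmonic there. The oscillation of $w$ on $B_1$ would be at least $\frac1{12}>2\gamma$, a contradiction. ∎

The first example shows that the size of the singular set in Theorem 4.1 cannot be reduced.

**Theorem 6.1** *Let $\Omega$ be as in (A1), and let $S\subset\Omega$ be compact with $|S|=0$. There is an integrand of the form (6.1) such that $S\subset\Sigma(u)$ for every global solution $u$ of $(\mathrm P_2)$. In particular, the singular set can have Hausdorff dimension $N$.*

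*Proof.* Choose radii $\rho_n>0$ with $4\rho_{n+1}\le\rho_n$ such that the sets $S_n:=\{\operatorname{dist}(\cdot,S)<4\rho_n\}$ lie in $\Omega$ and satisfy $|S_n|\le4^{-n}$. Then $\bar u:=2\sum_{n\ge1}1_{S_n}$ belongs to $L^2(\Omega)$, and $\bar u\ge2n$ on $S_n$. Take

$$\omega(u):=\lambda_0+\sum_{n\ge1}\lambda_n\big((u-n)^+\big)^3$$

with numbers $\lambda_n\ge1$ to be chosen. The sum is locally finite.

For $u\in V$ and $\xi_0\in S$ put $w_n(\xi):=w(\xi_0+\rho_n\xi)/(n\rho_n^2)$ on $B_4$. With $u$ and $\bar u$ evaluated at $\xi_0+\rho_n\xi$,

$$\Delta w_n=\frac{\bar u-u}n\ge1-\frac{(u-n)^+}n.$$

By (6.2), the norms of $\Delta w_n$ in $L^2(B_4)$ and $L^{7/4}(B_4)$ are bounded by a number $\Gamma_n$ independent of $\omega$, $u$ and $\xi_0$. Set

$$\gamma_n:=\eta\,\rho_{n+1}^2/\rho_n^2\le\tfrac1{64},\qquad s_n:=\exp\big(-K(\Gamma_n,\gamma_n)(1+\Gamma_n)\big),$$

and $f:=n^{-1}(u-n)^+1_{\{|w_n|>s_n\}}$. By (6.2), $\int_{B_4}f^3\le c_n/\lambda_n$, where $c_n$ is again independent of $\omega$, $u$ and $\xi_0$. Choose $\lambda_n$ so large that this forces $\|f\|_{L^2(B_4)}\le s_n$.

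By (6.3) we can choose $\lambda_0$ such that $|w_1|\le\eta$ on $B_4$. If $|w_n|\le\eta$ on $B_4$, then Lemma 6.1 gives $|w_n|\le\gamma_n$ on $B_1$, and hence $|w_{n+1}|\le\eta$ on $B_4$. So the lemma applies for every $n$. Its last assertion shows that $u>n$ on a subset of $B_{\rho_n}(\xi_0)$ of positive measure. Thus $\xi_0\in\Sigma(u)$. ∎

The remaining two examples show that the exponent $8/N$ in Lemma 5.1 is optimal for each of the three statements of Theorem 5.1.

**Theorem 6.2** *Let $\Omega=B_1$ and $r>8/N$. There are $y_d\in Y$ and $\lambda\ge1$ such that, for*

$$\phi=\tfrac12u^2+\lambda\,(1+u^2)^{r/2}(y-y_d)^2,$$

*we have $\inf(\mathrm P)\ge\min(\mathrm P_2)+1$. In particular, every global solution of $(\mathrm P_2)$ is unbounded.*

*Proof.* Let

$$\bar u(\xi):=\beta(|\xi|),\qquad\beta(t):=t^{-N/2}\big(1+\log(1/t)\big)^{-3/4}.$$

Then $\beta$ is decreasing on $(0,1]$ and $\bar u\in L^2(B_1)$. We show that, for large $\lambda$, the set $V$ contains no bounded control. This gives $\inf(\mathrm P)\ge\bar J+1$ and proves the theorem.

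For $u\in V$ and $\rho\le\frac14$ define on $B_4$

$$w_\rho(\xi):=\frac{w(\rho\xi)}{\rho^2\beta(4\rho)},\qquad u_\rho(\xi):=\frac{u(\rho\xi)}{\beta(4\rho)},\qquad g_\rho(\xi):=\frac{\bar u(\rho\xi)}{\beta(4\rho)}.$$

Then $\Delta w_\rho=g_\rho-u_\rho$ and $1\le g_\rho\le(4/|\xi|)^{N/2}$. Since $u_\rho\ge0$, the norm of $(\Delta w_\rho)^+$ in $L^{7/4}(B_4)$ is bounded by a fixed $\Gamma$. Rescaling (6.2) gives

$$\|\Delta w_\rho\|_{L^2(B_4)}\le c\,|\log\rho|^{3/4},\qquad\int_{B_4}w_\rho^2u_\rho^r\le c\,\rho^{Nr/2-4}|\log\rho|^{r+2},$$

with $c$ independent of $u\in V$ and $\lambda\ge1$.

Since $r>8/N$, there is $\theta>0$ with $\theta(r+2)<Nr/2-4$. Put $s:=\rho^\theta$ and $f:=u_\rho1_{\{|w_\rho|>s\}}$. As $\rho\to0$,

$$\int_{B_4}f^r\le s^{-2}\int_{B_4}w_\rho^2u_\rho^r=o(s^r),\qquad1+\|\Delta w_\rho\|_{L^2(B_4)}=o\big(\log(1/s)\big).$$

Note that $r>2$. Hence there is $\rho_0>0$, independent of $u$ and $\lambda$, such that Lemma 6.1 applies to $w_\rho$ with $\gamma=\eta/16$ whenever $\rho\le\rho_0$ and $|w_\rho|\le\eta$ on $B_4$. Because $\beta$ is decreasing, its conclusion implies $|w_{\rho/4}|\le\eta$ on $B_4$.

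By (6.3), $|w_{\rho_0}|\le\eta$ on $B_4$ if $\lambda$ is large. The lemma then applies for all $\rho=4^{-j}\rho_0$. For each of these radii, $u>\frac12\beta(4\rho)$ on a set of positive measure. So $u$ is unbounded. ∎

**Theorem 6.3** *Let $\Omega=B_1$ and $r>8/N$. There is an integrand of the form (6.1), with $\omega(u)\le c\,(1+u^2)^{r/2}$, for which the infimum of (P) is finite and not attained.*

*Proof.* Let $\bar u$ and $\omega_0(u)=\lambda(1+u^2)^{r/2}$ be as in Theorem 6.2. For a locally Lipschitz function $\vartheta:\mathbb R\to[0,1]$ define $\omega_\vartheta$ by

$$\omega_\vartheta''=\vartheta\,\omega_0'',\qquad\omega_\vartheta(0)=\lambda,\qquad\omega_\vartheta'(0)=0.$$

This is an admissible weight with $\lambda\le\omega_\vartheta\le\omega_0$. Let $J_\vartheta$ be the corresponding cost, and put

$$\iota(\vartheta):=\inf_{U\cap L^\infty(\Omega)}J_\vartheta-\bar J.$$

For $\vartheta_0\equiv1$, the proof of Theorem 6.2 gives $\iota(\vartheta_0)\ge1$.

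Suppose that $\iota(\vartheta_j)>0$. Let $\chi_j:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,j]$ and to $0$ on $[j+1,\infty)$. Put

$$\vartheta^t:=\vartheta_j\big(\chi_j+t(1-\chi_j)\big),\qquad t\in[0,1].$$

The function $t\mapsto\iota(\vartheta^t)$ is real-valued and is an infimum of affine functions. It is thus concave and upper semicontinuous, and hence continuous on $[0,1]$. For $t=0$ the weight grows at most linearly as $u\to\infty$. Lemma 5.1 and Theorem 5.1 then give $\iota(\vartheta^0)\le0$. We can therefore choose $\vartheta_{j+1}=\vartheta^t$ with

$$0<\iota(\vartheta_{j+1})<\frac1{j+1}.$$

The sequence $\vartheta_j$ decreases to a function $\vartheta$ that agrees with $\vartheta_j$ on $(-\infty,j]$. In particular, $\vartheta$ is locally Lipschitz. Since $J_\vartheta\le J_{\vartheta_j}$ for all $j$, we have $\iota(\vartheta)\le0$. On the other hand, each $u\in U$ with $u\le j$ satisfies

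$$J_\vartheta(u)=J_{\vartheta_j}(u)\ge\bar J+\iota(\vartheta_j)>\bar J.$$

So the infimum of (P) equals $\bar J$ and is not attained. ∎

**Example**

Consider the polynomial integrand

$$\phi=\tfrac12u^2+\lambda(1+u^2)^2(y-y_d)^2.$$

For $N=2$, all local solutions of $(\mathrm P_2)$ are bounded, for every $\lambda\ge0$ and $y_d\in L^\infty(\Omega)$. For $N=3$, a Lavrentiev gap occurs on the unit ball for suitable $\lambda$ and $y_d\in Y$.

## 7. Remark on the SQP method

Under (G), every local solution of $(\mathrm P_2)$ is a local solution of (P). It therefore has multipliers in $L^\infty(\Omega)$ by Griesse, Metla and Rösch (2010, Lemma 3.1). Their Theorem 7.1 gives local quadratic convergence of SQP to it, provided that their second-order condition and their separation condition on the active sets hold. Boundedness no longer has to be assumed.

Above the exponent $8/N$, the choice of control space can change the problem. In Theorem 6.2 the constraints are linear, so the solution of each quadratic subproblem in $Y\times L^\infty(\Omega)$ is admissible for (P). Whatever the starting point, its cost exceeds $\min(\mathrm P_2)$ by at least one. In Theorem 6.3, problem (P) has no global solution that the method could approach. Neither example rules out convergence to a bounded local solution.

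## Appendix A. Auxiliary results

The first lemma is the classical existence and regularity result for the obstacle problem; see Kinderlehrer and Stampacchia (1980, Chapter IV). We recall the penalization argument.

**Lemma A.1** *Let $(G,\tilde A)$ be either $(\Omega,A)$, or $(B,L)$ with a ball $B\subset\Omega$. For each $g\in L^2(G)$ there is $w\in H^2(G)\cap H^1_0(G)$ with*

$$w\ge0,\qquad\tilde Aw=g\,1_{\{w>0\}}\ge g\quad\text{a.e. in }G.$$

*Proof.* By Schauder's theorem there is $w_n\in H^2(G)\cap H^1_0(G)$ with

$$\tilde Aw_n=g^+-g^-\min\{1,nw_n^+\}.$$

The right side is nonnegative where $w_n<0$, so testing with $w_n^-$ gives $w_n\ge0$. The sequence is bounded in $H^2(G)$. A subsequence converges weakly in $H^2(G)$ and uniformly to some $w\ge0$. The limit satisfies $\tilde Aw\ge g$, with equality on $\{w>0\}$. On $\{w=0\}$, the first and second derivatives of $w$ vanish a.e., and so does $\tilde Aw$. ∎

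**Lemma A.2** *For $g\in L^2(\Omega)$ let $\mu(t):=\sup\{\int_E|g|:E\subset\Omega,\ |E|\le t\}$. Then*

$$\|(A^\star)^{-1}g\|_\infty\le c\int_0^{|\Omega|}t^{2/N-2}\mu(t)\,dt.$$

*Proof.* For $a_0=0$ this is the bound given by the symmetrization theorem of Talenti (1976, Theorem 1). In general, $\pi:=(A^\star)^{-1}g$ solves $L^\star\pi=g-a_0\pi$. Since $A^{-1}$ is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$, duality gives $\|\pi\|_2\le c\|g\|_1$. The term $a_0\pi$ thus contributes at most $c\|g\|_1$ to $\|\pi\|_\infty$. This is dominated by a multiple of the integral, because $\mu(t)\ge\frac12\|g\|_1$ for $t\ge|\Omega|/2$. ∎
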